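\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\trp}{{\sf T}}
\newcommand\eop{\hfill$\Box$\par\medskip}
\newcommand\prf{\noindent{\bf Proof.}\ }
\newcommand\nst{n_{\rm st}}
\newcommand\thb{\overline{\theta}}
\newcommand\LS[1]{\widehat{\theta}_{#1}^{\rm (LS)}}
\newcommand\ML[1]{\widehat{\theta}_{#1}^{\rm (ML)}}
\newcommand\ZM{Z_n^{\rm (ML)}}
\newcommand\E{{\rm E}}
\newcommand\R{\mathbb{R}}
\newcommand\eff{{\rm eff}}
\newcommand\Av{{\rm Av}_N}
\newcommand\inT{{\rm int}(\Theta)}

\begin{document}
\title{Least squares inference in the adaptive Wynn algorithm with arbitrary
estimators: a characterization of normal errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Freise, Gaffke, and Schwabe \cite{FGS} proved that, under saturated
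identifiability, least squares is strongly consistent in the adaptive Wynn
algorithm whichever estimators drive the algorithm. Their theorem on asymptotic
normality needs the driving estimators to be consistent. We ask what remains of
it without that assumption. For i.i.d.\ errors the answer depends on the error
distribution. If it is normal, the standardized least squares estimator always
obeys an almost sure central limit theorem at almost every parameter point. If it
is not normal, and the D-optimal design varies with the parameter, there are
driving estimators under which the usual confidence ellipsoid undercovers at
{\em every} interior parameter point. For smooth non-normal error densities, a
limit law must, at almost every point, have a normal factor whose variance is the
efficiency of least squares. In one-parameter models every law with such a factor
can be approached, and the limiting coverage can be arbitrarily close to zero on
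an interval of parameter points.
\end{abstract}

\section{Introduction}
The adaptive Wynn algorithm designs a nonlinear regression experiment one point at
a time, by inserting a current parameter estimate into the D-optimal design
algorithm of Wynn \cite{Wynn}. Its asymptotics were developed by Pronzato
\cite{Pronzato} and by Freise, Gaffke, and Schwabe \cite{FGS,FGS-glm}. The two
main theorems of \cite{FGS} differ in one respect. Strong consistency of least
squares (Theorem 3.1 there) holds for arbitrary inserted estimates. Asymptotic
normality (Theorem 3.2 there) is proved when the inserted estimates converge to
the true point. So an experimenter who now and then distrusts the fit and falls
back on a nominal value keeps consistency. Does the confidence ellipsoid, which is
standardized by the information actually collected, also remain valid?

We show that the answer is yes, in an averaged sense and at almost every parameter
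point, if and only if the errors are normal. The reason is that under any other
error distribution the residuals reveal a part of the estimation error. An
algorithm which collects information slowly while this part is large keeps it
large, and needs no knowledge of the true parameter to do so.

Let $\mu(x,\theta)$, $x\in{\cal X}$, $\theta\in\Theta$, be the mean response. The
following four conditions are in force throughout.
\begin{itemize}
\item[(B1)] ${\cal X}$ is a compact metric space, and $\Theta\subseteq\R^p$ is
compact with nonempty interior.
\item[(B2)] For some open set $\Theta'\supseteq\Theta$, the function $\mu$, its
gradient $f_\theta(x)=\nabla\mu(x,\theta)$, and its Hessian
$\nabla^2\mu(x,\theta)$ w.r.t.\ $\theta$ exist and are continuous on
${\cal X}\times\Theta'$.
\item[(SI)] For any $p$ distinct points $z_1,\ldots,z_p\in{\cal X}$, the values
$\mu(z_j,\theta)$, $1\le j\le p$, determine $\theta\in\Theta$.
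\item[(SR)] For any such points and any $\theta\in\Theta$, the vectors
$f_\theta(z_j)$, $1\le j\le p$, are linearly independent.
\end{itemize}
Condition (SI) is the saturated identifiability of \cite{Pronzato,FGS}. We add its
infinitesimal counterpart (SR), `saturated regularity', to keep the information
nonsingular under arbitrary estimates. For a probability measure $\xi$ on
${\cal X}$ put
\[
M(\xi,\theta)=\int f_\theta(x)f_\theta^\trp(x)\,{\rm d}\xi(x),\qquad
\eff(\xi,\theta)=\Bigl(\frac{\det M(\xi,\theta)}{\det M_*(\theta)}\Bigr)^{1/p},
\]
where $M_*(\theta)$ is the information matrix of a D-optimal design at $\theta$.

\medskip\noindent
\underline{Adaptive Wynn algorithm.} Write
$\xi_n=\frac1n\sum_{i=1}^n\delta_{x_i}$. Fix $x_1,\ldots,x_{\nst}$ such that
$M(\xi_{\nst},\theta)$ is nonsingular for all $\theta\in\Theta$. At stage
$n\ge\nst$ an estimator $\widehat\theta_n$, that is, a measurable function of the
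data $x_1,y_1,\ldots,x_n,y_n$, supplies a value $\theta_n\in\Theta$. The next
response is observed at
\[
x_{n+1}=\arg\max_{x\in{\cal X}}
f_{\theta_n}^\trp(x)\,M^{-1}(\xi_n,\theta_n)\,f_{\theta_n}(x).
\]
Ties are broken by a fixed measurable function of $x_1,\ldots,x_n,\theta_n$. We
call the $\widehat\theta_n$ the {\em employed} estimators. They are called
{\em randomized} if they also depend on one uniform random number $u\in[0,1)$
drawn before the experiment.
\eop

Let $\thb\in\inT$ be the true point, $\sigma^2$ the error variance, and $\LS n$ a
measurable minimizer over $\Theta$ of $\sum_{i\le n}(y_i-\mu(x_i,\theta))^2$. Fix
$\alpha\in(0,1)$ and let $q$ be the $(1-\alpha)$-quantile of the chi-square
distribution with $p$ degrees of freedom. We study
\begin{equation}\label{eq:Z}
Z_n=\sqrt n\,\sigma^{-1}M^{1/2}\bigl(\xi_n,\LS n\bigr)\bigl(\LS n-\thb\bigr),
\qquad \alpha_n(\thb)=\mathbb{P}_{\thb}\bigl(\|Z_n\|^2>q\bigr).
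\end{equation}
Thus $\alpha_n(\thb)$ is the probability that the confidence ellipsoid misses
$\thb$. If the employed estimators are strongly consistent, then $Z_n$ is
asymptotically ${\rm N}(0,I_p)$ by \cite{FGS}, and $\alpha_n(\thb)\to\alpha$.

It is well known that least squares may fail to be asymptotically normal when the
information matrix does not stabilize, see Lai and Wei \cite{LW} and Zhang,
Janson, and Murphy \cite{ZJM}. In those examples normality fails at exceptional
parameter points, a unit root or a tie between two arms. In the positive
direction, Woodroofe \cite{Woodroofe} obtained expansions of coverage
probabilities {\em integrated against a prior} in sequentially designed linear
models. Du, Nair, and Janson \cite{DNJ} proved Bernstein--von Mises theorems
without stability, and pointed out that these do not imply frequentist validity.
Almost sure central limit theorems for least squares are known when the
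information stabilizes, see Bercu and Vazquez \cite{BV}.

Theorem \ref{th:ae} below passes from the Bayesian approximation to a statement
about individual parameter points, with no stability assumption. Our main result,
Theorem \ref{th:main}, shows that for every non-normal error distribution the
failure can occur at all interior points at once. To our knowledge this has not
been observed before. Together they characterize the normal distribution
(Corollary \ref{cor:char}), in the spirit of the theorem of Kagan, Linnik, and Rao
\cite{KLR} on the regression of a sample mean on the residuals. Theorem
\ref{th:one} shows how large the distortion can be.

\section{Auxiliary results}
The first two lemmas are deterministic. A {\em path} is a sequence of design
points produced by the algorithm from an arbitrary sequence $\theta_n\in\Theta$.
Inequalities between symmetric matrices refer to the Loewner order, and $\|A\|$ is
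the operator norm.

\begin{lemma}\label{lem:exc}
There are $c>0$ and $n_0$ such that on every path, for all $n\ge n_0$ and
$\theta,\theta'\in\Theta$,
\[
M(\xi_n,\theta)\ge cI_p,\qquad
\int\bigl(\mu(x,\theta)-\mu(x,\theta')\bigr)^2{\rm d}\xi_n(x)\ge c\,\|\theta-\theta'\|^2 .
\]
\end{lemma}
\prf By Lemma 2.3 of \cite{FGS} there are $n_0$ and $\pi_0,d_0>0$ such that for
each $n\ge n_0$ one can find $p$ subsets of ${\cal X}$, each of $\xi_n$-mass at
least $\pi_0$, with mutual distances at least $d_0$. The constants constructed
there depend only on the model and on $\nst$. (For $p=1$ take the set ${\cal X}$.)
Let $\Delta\subseteq{\cal X}^p$ be the compact set of tuples with mutual distances
at least $d_0$. Then for every continuous $g\ge0$,
\[
\int g\,{\rm d}\xi_n\ \ge\ \pi_0\min_{(z_1,\ldots,z_p)\in\Delta}\ \sum_{j=1}^p g(z_j).
\]
With $g=(v^\trp f_\theta)^2$, $\|v\|=1$, condition (SR) and compactness give the
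first inequality. Taylor's formula then gives the second, with a smaller $c$, when
$\|\theta-\theta'\|$ is below a fixed threshold. For the remaining pairs take
$g=(\mu(\cdot,\theta)-\mu(\cdot,\theta'))^2$ and use (SI) and compactness.
\eop

\begin{lemma}\label{lem:eff}
{\rm(a)} For every $\varepsilon\in(0,1)$ there are $\delta>0$ and $n_1$ with the
following property. On every path, if $\tau\in\Theta$, $n_1\le m<n$, and
$\|\theta_i-\tau\|\le\delta$ for $m\le i<n$, then
$\eff(\xi_n,\tau)\ge(1-\varepsilon)(1-m/n)$.

{\rm(b)} For every $\eta>0$ there is $\varepsilon>0$, depending only on $\eta$ and
$p$, such that $\eff(\xi,\theta)\ge1-\varepsilon$ implies
${\rm e}^{-\eta}M_*(\theta)\le M(\xi,\theta)\le{\rm e}^{\eta}M_*(\theta)$.
\end{lemma}
\prf (a) By Lemma \ref{lem:exc} the functions
$d_i(x,\theta)=f_\theta^\trp(x)M^{-1}(\xi_i,\theta)f_\theta(x)$ are bounded and
equicontinuous in $\theta$, uniformly over $x$, $i\ge n_0$, and all paths. By the
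inequality of arithmetic and geometric means,
\[
\max_x d_i(x,\tau)\ \ge\ {\rm tr}\bigl(M^{-1}(\xi_i,\tau)M_*(\tau)\bigr)
\ \ge\ p/\eff(\xi_i,\tau)\ \ge\ p .
\]
So for small $\delta$ and $m\le i<n$, the number $d=d_i(x_{i+1},\tau)$ is at least
$(1-\varepsilon/2)\,p/\eff(\xi_i,\tau)$. Put $a_i=i\cdot\eff(\xi_i,\tau)$. The
determinant formula for a rank-one update gives, for $n_1$ large,
\[
a_{i+1}=a_i(1+d/i)^{1/p}\ \ge\ a_i+(1-\varepsilon/2)\,\eff(\xi_i,\tau)\,d/p
\ \ge\ a_i+1-\varepsilon .
\]
Now sum over $m\le i<n$.

(b) By the Kiefer--Wolfowitz equivalence theorem, the eigenvalues of
$M_*^{-1}(\theta)M(\xi,\theta)$ have arithmetic mean at most $1$. Their geometric
mean is $\eff(\xi,\theta)$. If it tends to $1$, they all tend to $1$.
\eop

The next lemma converts a loss of D-efficiency into a loss of coverage. Let $h$ be
the indicator function of $\{z\in\R^p:\|z\|^2>q\}$. For a $p\times p$ matrix $A$
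with $\|A\|\le1$ put $\Gamma(A)=\E\,h(N)h(N')$, where $N,N'$ are jointly normal,
each is ${\rm N}(0,I_p)$, and $\E\,N'N^\trp=A$. Put
$\gamma(s)=\Gamma(\sqrt s\,I_p)$ for $0\le s\le1$, and $\gamma(s)=\gamma(1)$ for
$s>1$.

\begin{lemma}\label{lem:gauss}
The function $\gamma$ is continuous, it is strictly increasing on $[0,1]$, and
\[
\gamma\bigl(|\det A|^{2/p}\bigr)\ \le\ \Gamma(A)\ \le\ \gamma\bigl(\|A\|^2\bigr).
\]
\end{lemma}
\prf Since $h$ is invariant under orthogonal maps, we may assume
$A={\rm diag}(s_1,\ldots,s_p)$ with $0\le s_j\le1$. Let $h_\kappa$,
$\kappa\in\mathbb{N}_0^p$, be the coefficients of $h$ in the orthonormal basis of
Hermite polynomials, and let $|\kappa|=\sum_j\kappa_j$. Mehler's formula gives
\[
\Gamma(A)=\sum_\kappa h_\kappa^2\,s_1^{\kappa_1}\cdots s_p^{\kappa_p},\qquad
\gamma(s)=\sum_\kappa h_\kappa^2\,s^{|\kappa|/2}\quad(0\le s\le1).
\]
As $h$ is not constant, the properties of $\gamma$ and the upper bound follow. The
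coefficient $h_\kappa$ is unchanged when the entries of $\kappa$ are permuted. So
each monomial may be replaced by its arithmetic mean over these permutations,
which is at least the geometric mean $(s_1\cdots s_p)^{|\kappa|/p}$. This is the
lower bound.
\eop

\section{Limit laws at almost every parameter point}
From now on design points and responses are random variables $X_i,Y_i$, which
follow the model
\begin{itemize}
\item[(A)] $Y_i=\mu(X_i,\thb)+e_i$ with $\thb\in\inT$. The errors $e_i$ are
i.i.d.\ and independent of $u$. Their distribution $F$ does not depend on $\thb$
and has mean $0$ and variance $\sigma^2\in(0,\infty)$.
\end{itemize}
Let $e$ denote a generic error, and let ${\cal F}_n$ be generated by
$u,Y_1,\ldots,Y_n$. Then $X_{n+1}$ is ${\cal F}_n$-measurable. By Theorem 3.1 of
\cite{FGS}, $\LS n\to\thb$ a.s.\ for any employed estimators.

\begin{lemma}\label{lem:ulln}
{\rm(a)} Let $g$ be continuous on ${\cal X}\times\Theta\times\R$ with
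$|g(x,\theta,y)|\le C(1+|y|)$. Then, almost surely,
\[
\sup_{\theta\in\Theta}\Bigl|\frac1n\sum_{i=1}^n\Bigl(g(X_i,\theta,e_i)
-\int g(X_i,\theta,y)\,{\rm d}F(y)\Bigr)\Bigr|\to0 .
\]
{\rm(b)} Let $\psi$ have a bounded continuous derivative and $\E\psi(e)=0$. Put
\[
G_n^\psi(\theta)=\sum_{i=1}^n\psi\bigl(Y_i-\mu(X_i,\theta)\bigr)f_\theta(X_i).
\]
Then, almost surely,
\[
\lim_{r\to0}\ \limsup_{n\to\infty}\ \sup_{\|\theta-\thb\|\le r}
\bigl\|n^{-1}\nabla G_n^\psi(\theta)+\E\psi'(e)\,M(\xi_n,\thb)\bigr\|=0 .
\]
\end{lemma}
\prf (a) For fixed $\theta$ the summands are martingale differences with bounded
variances, so their average tends to zero a.s. Let $w_\delta(y)$ be the supremum
of $|g(x,\theta,y)-g(x,\theta',y)|$ over $x\in{\cal X}$ and
$\|\theta-\theta'\|\le\delta$. A finite $\delta$-net and the strong law for
$w_\delta(e_i)$ bound the upper limit by $2\E w_\delta(e)$. This tends to zero
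with $\delta$ by dominated convergence.

(b) Apply (a) to the entries of
$\psi(y+s)\nabla^2\mu(x,\theta)-\psi'(y+s)f_\theta(x)f_\theta^\trp(x)$, where
$s=\mu(x,\thb)-\mu(x,\theta)$. The $F$-integral of this matrix is uniformly
continuous in $(x,\theta)$, and at $\theta=\thb$ it equals
$-\E\psi'(e)\,f_{\thb}(x)f_{\thb}^\trp(x)$.
\eop

In this section we use a smoothness condition which covers the normal and logistic
distributions and Student distributions with finite variance.
\begin{itemize}
\item[(R)] $F$ has a density ${\rm e}^{-\ell}$ on $\R$, where $\ell''$ is bounded
and continuous.
\end{itemize}
Integration by parts gives $\E\ell'(e)=0$, $\E\,e\ell'(e)=1$, and
$\E\ell''(e)=\E\ell'(e)^2=:{\cal I}$, the Fisher information. The efficiency of
least squares is
\[
\lambda=1/(\sigma^2{\cal I}).
\]
By the Cauchy--Schwarz inequality $\lambda\le1$, with equality exactly for normal
$F$. Let $\ML n$ be a measurable minimizer over $\Theta$ of
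$L_n(\theta)=\sum_{i\le n}\ell(Y_i-\mu(X_i,\theta))$, and put
\[
\ZM(\theta)=\sqrt{n{\cal I}}\;M^{1/2}\bigl(\xi_n,\ML n\bigr)\bigl(\ML n-\theta\bigr).
\]
For normal $F$ we take $\ML n=\LS n$, so that $\ZM(\thb)=Z_n$. Logarithmic
averages of numbers or measures are written
$\Av\,a_n=\sum_{n=\nst}^Nn^{-1}a_n\big/\sum_{n=\nst}^Nn^{-1}$.

Part (b) of the next theorem is an analogue of the almost everywhere convolution
theorem, see \cite[Chapter 8]{vdV}. The proof begins with a standard Laplace
approximation. It continues with the covariance method of Lacey and Philipp
\cite{LP}, applied under a prior distribution.

\begin{theorem}\label{th:ae}
Assume {\rm(R)}, and let the employed estimators be arbitrary, possibly
randomized. Then the following holds for Lebesgue almost every $\thb\in\inT$.
\begin{itemize}
\item[\rm(a)] Almost surely, $\Av\,\delta_{\ZM(\thb)}$ converges weakly to
${\rm N}(0,I_p)$. In particular, if $F$ is normal, then
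$\Av\,\alpha_n(\thb)\to\alpha$, and $Z_n$ can have no limit law other than
${\rm N}(0,I_p)$.
\item[\rm(b)] If $Z_n$ converges in distribution, then its limit law is a
convolution ${\rm N}(0,\lambda I_p)*\nu$ for some probability measure $\nu$.
\end{itemize}
\end{theorem}
\prf \underline{Step 1.} {\em The posterior distribution.} Fix $\thb\in\inT$. The
Kullback--Leibler divergence ${\cal K}(s)=\E[\ell(e+s)-\ell(e)]$ is positive for
$s\ne0$, with ${\cal K}(0)={\cal K}'(0)=0$ and ${\cal K}''(0)={\cal I}$. On a
bounded interval it therefore dominates a positive multiple of $s^2$. Lemmas
\ref{lem:ulln}(a) and \ref{lem:exc} give, a.s.\ and uniformly in $\theta$,
\[
n^{-1}\bigl(L_n(\theta)-L_n(\thb)\bigr)\ \ge\ c_1\|\theta-\thb\|^2-o(1),\qquad c_1>0 .
\]
Hence $\ML n\to\thb$ a.s. Since $\nabla L_n=-G_n^{\ell'}$, Lemma
\ref{lem:ulln}(b) shows that eventually
$\nabla^2L_n\ge\frac12nc\,{\cal I}I_p$ on a small ball around $\thb$. Use this
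inside the ball and the preceding display outside. For some $c_2>0$ and all large
$n$ we get
\[
L_n(\theta)-L_n(\ML n)\ \ge\ c_2\|\ZM(\theta)\|^2\quad\mbox{for all }\theta\in\Theta .
\]
If $z=\ZM(\theta)$ is held fixed, the left side tends to $\|z\|^2/2$, again by
Lemma \ref{lem:ulln}(b). Let $\varphi_n$ be the density of $\ZM(\theta)$ when
$\theta$ has density proportional to ${\rm e}^{-L_n}$ on $\inT$, and let $\varphi$
be the standard normal density. Dominated convergence yields
\begin{equation}\label{eq:bvm}
\int(1+\|z\|)\,|\varphi_n(z)-\varphi(z)|\,{\rm d}z\to0\quad\mbox{a.s.}
\end{equation}

\noindent\underline{Step 2.} {\em Averaging.} Let $g_n$ be ${\cal F}_n$-measurable
random functions on $\R^p$, whose absolute values and Lipschitz constants are
bounded by a fixed number. We claim that for almost every $\thb$,
\begin{equation}\label{eq:av}
\Av\Bigl(g_n\bigl(\ZM(\thb)\bigr)-\int g_n\varphi\Bigr)\to0\quad\mbox{a.s.}
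\end{equation}
Let the true point be a random variable $\vartheta$, uniform on $\inT$ and
independent of $u$ and the errors. By Fubini's theorem it suffices to prove
(\ref{eq:av}) under the joint law, under which (\ref{eq:bvm}) also holds. Each
design point is a function of $u$ and the earlier responses. So the conditional
density of $\vartheta$ given ${\cal F}_n$ is proportional to ${\rm e}^{-L_n}$. Put
\[
\eta_n=\Bigl(g_n\bigl(\ZM(\vartheta)\bigr)-\int g_n\varphi_n\Bigr)\,
{\bf 1}\Bigl(\int\|z\|\varphi_n(z)\,{\rm d}z\le p+1\Bigr).
\]
These variables are bounded, and $\E(\eta_n|{\cal F}_n)=0$. For $n_0\le m\le n$,
let $\eta_m'$ be $\eta_m$ with the argument $\vartheta$ replaced by $\ML n$. Then
$\eta_m'$ is ${\cal F}_n$-measurable, and by Lemma \ref{lem:exc},
$|\eta_m-\eta_m'|\le C\sqrt{m/n}\,\|\ZM(\vartheta)\|$. Because of the indicator in
$\eta_n$,
\[
|\E\,\eta_m\eta_n|=|\E\,(\eta_m-\eta_m')\eta_n|\le C'\sqrt{m/n}.
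\]
Summation gives $\E(\Av\,\eta_n)^2=O(1/\log N)$. Hence $\Av\,\eta_n\to0$ a.s.\
along $N_k=\lceil\exp(k^2)\rceil$. Since the $\eta_n$ are bounded and
$\log N_{k+1}/\log N_k\to1$, this extends to all $N$. Now (\ref{eq:bvm}) gives
(\ref{eq:av}).

\smallskip\noindent\underline{Step 3.} {\em Conclusion.} Let $g$ run through a
countable set of Lipschitz functions which is dense in $C_0(\R^p)$. The choice
$g_n=g$ proves the first statement of (a), and the others follow by taking
expectations. For (b) write $Z_n=W_n+Q_n\ZM(\thb)$, where
\begin{align*}
W_n&=\sqrt n\,\sigma^{-1}M^{1/2}(\xi_n,\LS n)\,(\LS n-\ML n),\\
Q_n&=\sqrt\lambda\,M^{1/2}(\xi_n,\LS n)\,M^{-1/2}(\xi_n,\ML n).
\end{align*}
Both are functions of the data alone. The $Q_n$ are bounded and tend to
$\sqrt\lambda\,I_p$ a.s. Apply (\ref{eq:av}) to $g_n(z)=g(W_n+Q_nz)$ and take
expectations. Let $\nu_N$ be the logarithmic average of the laws of the $W_n$. We
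find that ${\rm N}(0,\lambda I_p)*\nu_N$ converges weakly to the limit law of
$Z_n$. So $(\nu_N)$ is tight, and any limit point serves as $\nu$.
\eop

\section{Undercoverage for non-normal errors}
Condition (R) is no longer assumed. Call a function $\chi$ a {\em diagnostic} if
it has a bounded continuous derivative and
\[
\E\chi(e)=\E\chi'(e)=0,\qquad \E\chi(e)^2=1,\qquad \rho:=\sigma^{-1}\E\,e\chi(e)>0 .
\]
The first assertion of the next lemma is Stein's characterization of the normal
law in another form.

\begin{lemma}\label{lem:stein}
If $F$ is not normal, a diagnostic exists. If moreover {\rm(R)} holds, there is
one with $1-\rho^2=\lambda$.
\end{lemma}
\prf For $\psi(y)=\sin ty$ or $\cos ty$ put
$\chi_0(y)=\psi(y)-\E\psi(e)-y\,\E\psi'(e)$. Then $\E\chi_0(e)=\E\chi_0'(e)=0$ and
$\E\,e\chi_0(e)=\E\,e\psi(e)-\sigma^2\E\psi'(e)$. If the last expression always
vanished, the characteristic function would satisfy
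$\widehat F'(t)=-\sigma^2t\widehat F(t)$, and $F$ would be normal. So a multiple
of some $\chi_0$ is a diagnostic. Under (R) take $\chi_0(y)=y-\ell'(y)/{\cal I}$,
for which $\E\chi_0(e)^2=\E\,e\chi_0(e)=\sigma^2(1-\lambda)$.
\eop

Given a diagnostic, define the residual statistic
\[
R_n=n^{-1/2}M^{-1/2}\bigl(\xi_n,\LS n\bigr)\,G_n^\chi\bigl(\LS n\bigr).
\]
It is computed from the data without knowledge of $\thb$, and is akin to Hausman's
\cite{Hausman} contrast between two estimators. We compare $Z_n$ and $R_n$ with
the martingales
\[
U_n=\sigma^{-1}\sum_{i=1}^ne_if_{\thb}(X_i),\qquad
T_n=\sum_{i=1}^n\chi(e_i)f_{\thb}(X_i),
\]
and write $V_n=nM(\xi_n,\thb)$. Note that
$\E\|U_n\|^2=\E\|T_n\|^2=\E\,{\rm tr}V_n\le Cn$.

\begin{lemma}\label{lem:lin}
There are random variables $\varepsilon_n\to0$ a.s.\ such that
\[
\|Z_n-V_n^{-1/2}U_n\|\le\varepsilon_n\frac{\|U_n\|}{\sqrt n},\qquad
\|R_n-V_n^{-1/2}T_n\|\le\varepsilon_n\frac{\|U_n\|+\|T_n\|}{\sqrt n}
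\]
for all large $n$, almost surely. In particular both differences are $o_P(1)$.
\end{lemma}
\prf Eventually $\LS n$ lies in a small ball around $\thb$ and solves the normal
equations. Integrate the Jacobian in Lemma \ref{lem:ulln}(b) from $\thb$ to
$\LS n$, first with $\psi(y)=y$ and then with $\psi=\chi$. This gives
\[
0=\sigma U_n-(V_n+o(n))(\LS n-\thb),\qquad
G_n^\chi(\LS n)=T_n+o(n)\,(\LS n-\thb).
\]
The assertion follows since $V_n\ge cnI_p$ and
$M(\xi_n,\LS n)-M(\xi_n,\thb)\to0$.
\eop

In a linear model the employed estimators have no influence on the function being
maximized. The following condition says that the optimal design does vary with the
parameter.
\begin{itemize}
\item[(V)] For each $\theta\in\Theta$ there is $\tau\in\Theta$ such that no
probability measure on ${\cal X}$ is D-optimal at both $\theta$ and $\tau$.
\end{itemize}
It holds whenever the D-optimal measure is unique at every point and is not the
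same at all points. An example satisfying all our conditions is
$\mu(x,\theta)=\theta_1{\rm e}^{-\theta_2x}$ on ${\cal X}=[0,1]$, with $\Theta$ a
rectangle in $(0,\infty)\times[1,\infty)$. Its optimal support is
$\{0,1/\theta_2\}$.

\begin{theorem}\label{th:main}
Assume {\rm(V)}, and let $F$ be non-normal. Then there are $\varepsilon_0>0$ and
non-randomized employed estimators such that
\[
\liminf_{N\to\infty}\Av\,\alpha_n(\thb)\ \ge\ \alpha+\varepsilon_0
\quad\mbox{for every }\thb\in\inT .
\]
There are also randomized employed estimators such that
\[
\liminf_{n\to\infty}\alpha_n(\thb)\ \ge\ \alpha+\varepsilon_0
\quad\mbox{for every }\thb\in\inT .
\]
\end{theorem}
\prf The estimators inspect the residuals at geometrically spaced stages. After an
alarm they switch for a while to a fallback value.

\smallskip\noindent\underline{Step 1.} {\em The estimators.} The probability
measures on ${\cal X}$ form a weakly compact set, and $\eff$ is jointly
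continuous. So the sets
\[
\bigl\{\theta\in\Theta:\ \max_\xi\min\{\eff(\xi,\theta),\eff(\xi,\tau)\}<1-\delta\bigr\},
\qquad\tau\in\Theta,\ \delta>0,
\]
are open in $\Theta$, and by (V) they cover $\Theta$. A finite subcover and its
Lebesgue number give $\delta\in(0,1)$ and a measurable map
$\tau(\cdot):\Theta\to\Theta$ with finitely many values such that
\begin{equation}\label{eq:fall}
\|\theta'-\theta\|\le\delta\ \mbox{ and }\ \eff(\xi,\tau(\theta'))\ge1-\delta
\quad\Longrightarrow\quad\eff(\xi,\theta)\le1-\delta .
\end{equation}
Let $K=\lceil2/\delta\rceil$. Numbers $\eta>0$ and $L>3K$ will be fixed in Step 4.
We require $L$ to be so large that Lemma \ref{lem:eff}(b) holds for this $\eta$
with $\varepsilon=3K/L$. For now $u\in[0,1)$ is a constant. Put
$m_k=\lceil L^{k+u}\rceil$. For $m_{k-1}\ge\nst$ and $m_k\le n<m_{k+1}$ define
\begin{equation}\label{eq:rule}
\widehat\theta_n=\begin{cases}
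\tau\bigl(\LS{m_{k-1}}\bigr)&\mbox{if }\|R_{m_k}\|^2>q\mbox{ and }n<2Km_k,\\[.5ex]
\LS{m_{k-1}}&\mbox{otherwise.}\end{cases}
\end{equation}
At the finitely many earlier stages use $\LS n$.

Fix $\thb\in\inT$. For large $n$ with $m_k\le n<m_{k+1}$ write $r=m_{k-1}$,
$m=m_k$, and $t=n/m\in[1,L)$. Let $D=h(R_m)$ be the alarm indicator. By
(\ref{eq:rule}) the points $X_1,\ldots,X_m$ are ${\cal F}_r$-measurable. So are
the two continuations of the path up to stage $n$ obtained by setting the alarm
indicator equal to $a=0$ or $a=1$. Let $\xi_n^a,V_n^a,U_n^a$ be formed from
continuation $a$ and the errors $e_1,\ldots,e_n$. On $\{D=a\}$ they coincide with
$\xi_n,V_n,U_n$.

\smallskip\noindent\underline{Step 2.} {\em Normal approximation.} Put
$A_a=\rho\,(V_n^a)^{-1/2}V_m^{1/2}$, so that $\|A_a\|\le1$. We show that
\begin{equation}\label{eq:approx}
\alpha_n(\thb)\ \ge\ \alpha+\E\bigl[\Gamma(A_1)-\Gamma(A_0)\bigr]-C_0L^{-1/3}-o(1),
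\end{equation}
where $C_0$ does not depend on $L,\eta,u,\thb$.

We first replace the contribution of the first $r$ observations by a normal one.
On an enlarged probability space let $N,N'$ be jointly normal, each
${\rm N}(0,I_p)$, with cross-covariance $\rho I_p$, and independent of the
experiment. Put
\[
\widetilde R=V_m^{-1/2}\bigl(V_r^{1/2}N+T_m-T_r\bigr),\qquad
\widetilde Z^a=(V_n^a)^{-1/2}\bigl(V_r^{1/2}N'+U_n^a-U_r\bigr).
\]
Given ${\cal F}_r$, these vectors are centered, have covariance $I_p$, and satisfy
$\E(\widetilde Z^a\widetilde R^\trp|{\cal F}_r)=A_a$. Apart from the normal terms
they are linear combinations of at most $Lm$ of the i.i.d.\ pairs
$(e_i,\chi(e_i))$, with ${\cal F}_r$-measurable coefficients which are uniformly
$O(m^{-1/2})$. Lindeberg's theorem applies to every sequence of such coefficient
arrays along which $A_a$ converges. The spheres on which $h$ is discontinuous are
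null sets for the limiting marginals. By a subsequence argument, $\widetilde R$
and $\widetilde Z^a$ are therefore asymptotically ${\rm N}(0,I_p)$, and
\begin{equation}\label{eq:clt}
\E\bigl(h(\widetilde R)h(\widetilde Z^a)\,\big|\,{\cal F}_r\bigr)-\Gamma(A_a)\to0
\quad\mbox{uniformly.}
\end{equation}

By Lemma \ref{lem:lin},
$R_m-\widetilde R=V_m^{-1/2}(T_r-V_r^{1/2}N)+o_P(1)$. By Lemma \ref{lem:exc} the
first term on the right has mean square at most $C/L$. With $s=L^{-1/3}$,
Chebyshev's inequality gives
\[
\mathbb{P}\bigl(D\ne h(\widetilde R)\bigr)\le
\mathbb{P}\bigl(\bigl|\|\widetilde R\|-\sqrt q\,\bigr|\le2s\bigr)+\frac{C}{Ls^2}+o(1)
\le C'L^{-1/3}+o(1).
\]
On $\{D=a\}$ we have
$Z_n-\widetilde Z^a=(V_n^a)^{-1/2}(U_r-V_r^{1/2}N')+o_P(1)$, so the same bound
holds for $\mathbb{P}(D=a,\ h(Z_n)\ne h(\widetilde Z^a))$. Consequently
\[
\E\,h(Z_n)\ \ge\ \E\bigl[h(\widetilde R)h(\widetilde Z^1)
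+(1-h(\widetilde R))h(\widetilde Z^0)\bigr]-3C'L^{-1/3}-o(1),
\]
and (\ref{eq:clt}) gives (\ref{eq:approx}).

\smallskip\noindent\underline{Step 3.} {\em Comparison of the continuations.} The
statements about paths in this step hold almost surely for all large $n$. In
continuation $0$, all values employed from stage $2Kr$ on are least squares
estimates, which converge to $\thb$. By Lemma \ref{lem:eff}(a), both $\xi_m$ and
$\xi_n^0$ have efficiency at least $1-3K/L$ at $\thb$. By part (b), $V_m/m$ and
$V_n^0/n$ lie between ${\rm e}^{-\eta}M_*(\thb)$ and ${\rm e}^{\eta}M_*(\thb)$.
Hence
\[
\|A_0\|^2\le\frac{\rho^2{\rm e}^{2\eta}}{t},\qquad
|\det A_1|^{2/p}=\frac{\rho^2\,\eff(\xi_m,\thb)}{t\,\eff(\xi_n^1,\thb)}
\ge\frac{\rho^2{\rm e}^{-\eta}}{t\,\eff(\xi_n^1,\thb)} .
\]
Whatever the algorithm does after an alarm, $\eff(\xi_n^1,\thb)\le1$. If
$K\le t\le2K$, then by Lemma \ref{lem:eff}(a) the design $\xi_n^1$ has efficiency
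at least $(1-\delta/2)^2\ge1-\delta$ at the fallback value. In that case
(\ref{eq:fall}) gives $\eff(\xi_n^1,\thb)\le1-\delta$. Let $\beta(t)=1-\delta$ on
$[K,2K]$ and $\beta(t)=1$ elsewhere. Lemma \ref{lem:gauss} and (\ref{eq:approx})
now yield
\begin{equation}\label{eq:b}
\alpha_n(\thb)\ge\alpha+b(t)-o(1),\qquad
b(t)=\gamma\Bigl(\frac{\rho^2{\rm e}^{-\eta}}{t\beta(t)}\Bigr)
-\gamma\Bigl(\frac{\rho^2{\rm e}^{2\eta}}{t}\Bigr)-C_0L^{-1/3}.
\end{equation}

\noindent\underline{Step 4.} {\em Choice of constants.} As functions of $\log t$,
the terms $\gamma(\rho^2{\rm e}^{-\eta}/t)$ and $\gamma(\rho^2{\rm e}^{2\eta}/t)$
are translates of each other by $3\eta$, with values in $[0,1]$. Therefore
\[
\int_1^L b(t)\frac{{\rm d}t}{t}\ \ge\
\int_K^{2K}\Bigl[\gamma\Bigl(\frac{\rho^2{\rm e}^{-\eta}}{(1-\delta)t}\Bigr)
-\gamma\Bigl(\frac{\rho^2{\rm e}^{-\eta}}{t}\Bigr)\Bigr]\frac{{\rm d}t}{t}
-3\eta-C_0L^{-1/3}\log L .
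\]
Since $\rho>0$ and $\gamma$ is strictly increasing on $[0,1]$, the integral on the
right has a positive limit as $\eta\to0$. Choose first $\eta$ small and then $L$
large, so that
\[
\varepsilon_0:=\frac1{\log L}\int_1^Lb(t)\frac{{\rm d}t}{t}\ >0 .
\]
These choices do not involve $\thb$ or $u$. The function $b$ is piecewise
continuous, so $\sum_{m_k\le n<m_{k+1}}b(n/m_k)/n\to\varepsilon_0\log L$. With
$u=0$, (\ref{eq:b}) gives the first assertion.

Now let $u$ be uniform. For a given $n$ we have $k=\lfloor\log_Ln-u\rfloor$. So
$\log_Lt$ differs by $o(1)$ from the fractional part of $\log_Ln-u$, which is
uniform on $[0,1)$. Integrating (\ref{eq:b}) over $u$, with bounded convergence
for the remainder, gives the second assertion.
\eop

Theorems \ref{th:ae} and \ref{th:main} together give the characterization
announced in the title.

\begin{corollary}\label{cor:char}
Under {\rm(V)} the following are equivalent.
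\begin{itemize}
\item[\rm(i)] $F$ is normal.
\item[\rm(ii)] For all employed estimators, $\Av\,\alpha_n(\thb)\to\alpha$ at
almost every $\thb\in\inT$.
\item[\rm(iii)] For all employed estimators, $\Av\,\alpha_n(\thb)\to\alpha$ at
some $\thb\in\inT$.
\end{itemize}
\end{corollary}

For normal errors, neither the null set nor the averaging can be removed.

\begin{corollary}\label{cor:sharp}
Assume {\rm(V)}, and let $F$ be normal.
\begin{itemize}
\item[\rm(a)] For each $\theta_0\in\inT$ there are employed estimators with
$\liminf_N\Av\,\alpha_n(\theta_0)>\alpha$.
\item[\rm(b)] There are employed estimators with
$\limsup_n\alpha_n(\thb)>\alpha$ at almost every $\thb\in\inT$.
\end{itemize}
\end{corollary}
\prf The proof of Theorem \ref{th:main} used only two properties of $R_m$: it is a
function of the data at stage $m$, and it equals $V_m^{-1/2}T_m+o_P(1)$. We now
take $T=U$ and $\rho=1$. Let $Z_m(\theta)$ be the statistic in (\ref{eq:Z}) with
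$\theta\in\R^p$ in place of $\thb$. For (a), use $R_m=Z_m(\theta_0)$.

For (b), let $u=0$ and let $L$ be the square of an integer. For a large constant
$w$ use $R_m=Z_m(\theta')$, where $\theta'$ is a point of the lattice
$wm^{-1/2}\mathbb{Z}^p$ nearest to $\LS m$. Call $k$ good for $\thb$ if, for
$m=m_k$, the distance from $\thb$ to this lattice is at most $w^{-1}m^{-1/2}$.
Along good $k$, Lemma \ref{lem:lin} and Chebyshev's inequality show that $\theta'$
is the lattice point nearest to $\thb$, outside an event of probability at most
$C/w^2+o(1)$. In that case $\|R_m-Z_m\|\le C/w$. Hence (\ref{eq:b}) holds along
good $k$ with an additional error of at most $C'/w$. Choose $w$ so that $b>2C'/w$
on some subinterval of $[1,L]$. Multiplication by $\sqrt L$ is ergodic on the
torus $\R^p/\mathbb{Z}^p$, so almost every $\thb$ has infinitely many good $k$.
\eop

The number $\varepsilon_0$ produced by the proof of Theorem \ref{th:main} may be
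small. For $p=1$ we can identify limit laws, and they show that the distortion can
be arbitrarily large. Here the algorithm simply maximizes $f_{\theta_n}^2(x)$.

\begin{theorem}\label{th:one}
Let $\chi$ be a diagnostic for $F$, let $\nu$ be a probability measure on $\R$,
and let $\varepsilon>0$. There is $\beta_0>0$ with the following property. Take
any model with $p=1$ and any $\tau\in\Theta$ such that $f_\tau^2$ has a unique
maximizer $x_\tau$. Then there are randomized employed estimators under which
$Z_n$ converges in distribution at every $\thb\in\inT$, and the limit law is
within L\'evy distance $\varepsilon$ of
\[
{\rm N}(0,1-\rho^2)*\nu
\]
whenever $\eff(\delta_{x_\tau},\thb)\le\beta_0$. If $\nu$ is a point mass, no
randomization is needed.
\end{theorem}
\prf For a nonempty bounded open interval $J$, employ $\widehat\theta_n=\tau$ if
$R_n\in J$ and $\widehat\theta_n=\LS n$ otherwise. Put
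$\beta=\eff(\delta_{x_\tau},\thb)$, which is positive by (SR). Let $k(z)=1/\beta$
on $J$ and $k(z)=1$ elsewhere. For a standard Brownian motion $B$ define
\[
H(v)=\int_0^vk\bigl(B(s)/\sqrt s\bigr)\,{\rm d}s,\qquad
\zeta=H^{-1}(1)\in[\beta,1],\qquad \omega=B(\zeta)/\sqrt\zeta .
\]

\noindent\underline{Step 1.} {\em $Z_n$ converges in distribution to
$\rho\,\omega+\sqrt{1-\rho^2}\,N$, where $N$ is standard normal and independent of
$\omega$.} We measure time by the information collected. Let $s_n=nM_*(\thb)$,
$V_0=0$, and $i_n(v)=\max\{i:V_i\le vs_n\}$. These are stopping times, because
$V_{i+1}$ is ${\cal F}_i$-measurable. The increments $f_{\thb}^2(X_i)$ of $V_i$
lie between a positive constant and $M_*(\thb)$. Consider the martingales
\[
\bigl(B_n(v),\widetilde B_n(v)\bigr)=s_n^{-1/2}\bigl(T_{i_n(v)},U_{i_n(v)}\bigr),
\qquad0\le v\le2 .
\]
Their predictable variances tend to $v$, their predictable covariance tends to
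$\rho v$, and they satisfy the conditional Lindeberg condition. By the martingale
functional central limit theorem \cite{Helland} they converge weakly to
$(B,\widetilde B)$. Here $\widetilde B=\rho B+\sqrt{1-\rho^2}\,B^\perp$, with a
standard Brownian motion $B^\perp$ independent of $B$.

Let $H_n$ be the piecewise linear function with $H_n(V_i/s_n)=i/n$. With
$i=i_n(v)$, its right derivative at $v$ is $M_*(\thb)/f_{\thb}^2(X_{i+1})$, which
is bounded. Fix $v>0$, so that $i\to\infty$. The derivative equals $1/\beta$ if
$R_i\in J$. Otherwise it is $1+o(1)$, because $\LS i\to\thb$. By Lemma
\ref{lem:lin}, $R_i=B_n(v)/\sqrt v+o_P(1)$, and the limit $B(v)/\sqrt v$ has no
atoms. Thus $H_n'(v)-k(B_n(v)/\sqrt v)\to0$ in probability. By bounded
convergence,
\[
\sup_{v\le2}\Bigl|H_n(v)-\int_0^vk\bigl(B_n(s)/\sqrt s\bigr){\rm d}s\Bigr|\to0
\quad\mbox{in probability.}
\]
The integral is a continuous functional at almost every Brownian path. Hence
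$(B_n,\widetilde B_n,H_n)$ converges weakly to $(B,\widetilde B,H)$. Since $H$ has
slope at least $1$, the variables $\zeta_n=V_n/s_n=H_n^{-1}(1)$ converge jointly
with these processes to $\zeta$. By Lemma \ref{lem:lin},
$Z_n=\widetilde B_n(\zeta_n)/\sqrt{\zeta_n}+o_P(1)$, which converges in
distribution to $\widetilde B(\zeta)/\sqrt\zeta$. As $\zeta$ depends only on $B$,
the variable $B^\perp(\zeta)/\sqrt\zeta$ is standard normal and independent of
$\omega$.

\smallskip\noindent\underline{Step 2.} {\em As $\beta\to0$, the law of $\omega$
converges to a law on the closure of $J$.} Let $S(v)$ be the Lebesgue measure of
$\{s\le v:B(s)/\sqrt s\in J\}$. By Brownian scaling, the law of $\omega$ is
unchanged if $\zeta$ is replaced by $v_\beta=H^{-1}(1/\beta)$. This is the
solution of
\[
S(v)+\beta\,(v-S(v))=1 .
\]
The Ornstein--Uhlenbeck process ${\rm e}^{-s/2}B({\rm e}^s)$ is ergodic, so
$S(\infty)=\infty$ a.s. As $\beta\downarrow0$, $v_\beta$ therefore increases to
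$v_0=\inf\{v:S(v)=1\}\in[1,\infty)$. There are times $s<v_0$ arbitrarily close to
$v_0$ with $B(s)/\sqrt s\in J$. So $B(v_0)/\sqrt{v_0}$ lies in the closure of $J$.

\smallskip\noindent\underline{Step 3.} {\em Conclusion.} The law of $\omega$
depends only on $J$ and $\beta$. If $\nu=\delta_z$, take a short interval $J$
around $z/\rho$ and then take $\beta_0$ small. In general, approximate $\nu$ by a
measure with finite support, and let $u$ select one of the corresponding intervals
with the appropriate probability.
\eop

\noindent\underline{Example.} Let $\mu(x,\theta)={\rm e}^{-\theta x}$,
$\Theta=[1,\tau]$, and ${\cal X}=[1/\tau,1]$. Then $x_\tau=1/\tau$, and
$\eff(\delta_{x_\tau},\thb)\le({\rm e}\thb/\tau)^2\le{\rm e}^2/\tau$ for
$1<\thb\le\sqrt\tau$. Let $F$ be any non-normal distribution allowed by (A). Take
$\nu=\delta_z$ with $z$ large, and then $\tau$ large. The asymptotic coverage of
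the least squares interval is then as close to zero as we please, simultaneously
for all $\thb\in(1,\sqrt\tau\,]$.
\eop

\noindent\underline{Remark.} Under (R) with $\lambda<1$, Lemma \ref{lem:stein}
allows $1-\rho^2=\lambda$. So, over the class of one-parameter models, every law
permitted by Theorem \ref{th:ae}(b) can be approximated on an interval of
parameter points. This remains true however close $\lambda$ is to $1$, whereas at
$\lambda=1$ only the standard normal law is left. The estimators constructed in
Theorems \ref{th:main} and \ref{th:one} depend on the model and on $F$, though not
on $\thb$. By Theorem \ref{th:ae}(a), no such construction is possible against the
maximum likelihood estimator for the true error density.
\eop

\end{document}
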